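# Measuring Secondary Metrics Via Shadow Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that tests a product change looks at more than the objective of its matching algorithm. Bright, Delarue and Lobel proposed to correct such secondary metrics for interference using *secondary shadow prices*, which record how a metric changes when one request is removed. Unlike ordinary shadow prices, these are not bounded by the contribution of one match, because a single request can rearrange the whole matching. We ask how large they are. For a particular objective, they can be so large that the variance of the estimator grows with the market. Our main result shows that such objectives are rare. In any acyclic flow network and for any order of arrivals, the sum of the squared secondary shadow prices, integrated over the metric's weight in the objective, is at most twice the value of the matching. Both the constant and the exponent are optimal. From this inequality we obtain an unbiased estimator of the secondary treatment effect, with an error bound independent of the network and of the number of types. For small treatments, this estimator is minimax optimal up to a constant.

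## 1 Introduction

Launch decisions seldom rest on one number. A ride-hailing platform that tests a discount wants to know its effect on total match value, but also on pickup distance and on the number of rides served by electric vehicles. All of these measurements suffer from interference, since treated and control riders draw on the same drivers.

Bright, Delarue and Lobel (2022), henceforth BDL, showed how to reduce this bias when matches are computed by a linear program. They credit each request with its shadow price instead of the value of its own match, and they prove bias and variance guarantees for the optimized objective. They also define the analogous price for any other metric and explain how to compute it, but give no guarantee for the resulting estimator.

There is an obstacle to such a guarantee. One extra rider can take the driver of a second rider, who takes the driver of a third, and so on. Optimality forces the gains and losses in the objective to nearly cancel along this chain. Nothing forces them to cancel for another metric. This paper asks how much damage such chains can do.

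Our first result is that the damage can be severe. There are markets with $\tau$ expected requests in which the estimator has variance of order at least $\tau/\log^2\tau$ in an A/A test, while the standard estimator has variance $O(1/\tau)$.

Our main result shows that this requires a finely tuned objective. Let $\theta$ be the weight of the metric in the objective, and add $N$ requests one at a time. At a given weight, the squared changes in the metric can sum to order $N^3$. After integrating over the weight, a standard convexity argument gives $O(N^2)$, which is too weak to make the estimator's noise vanish. We prove the sharp bound $2N$, when match values are at most one. The bound is deterministic and needs no nondegeneracy assumption. It is also specific to flows: order $N^2$ is attained once a request can need two resources at the same time.

We then apply the inequality to experiments. Suppose overall demand varies somewhat between matching cycles. Then, for most weights, the secondary estimator obeys the same second-moment bound as the primary one, up to a constant. If the demand level never varies, the bound is larger by a factor $\sqrt\tau$. Randomizing the treatment fraction removes the bias, and a lower bound shows that no design or estimator can avoid these factors.

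## 2 Related Literature

Much of the work on marketplace interference studies markets driven by customer choice and compares ways of randomizing their two sides (Johari et al., 2022; Chawla and Syrgkanis, 2026; Johari and Murthy, 2026). For centrally matched markets, the closest work is BDL, from whom we take the model, the estimator and the idea of a random treatment fraction. Delarue and Karakolios (2025) extend the shadow price approach to pricing treatments. Munro (2025) handles general outcomes of mechanisms described by market-clearing cutoffs, using a smooth large-market limit. To our knowledge, no earlier work gives a bound on secondary shadow prices that stays finite as an arbitrary market grows.

A second stream studies the stability of optimal flows. The monotone response of prices to demand goes back to Shapley (1962); see also Granot and Veinott (1985). Brunsch et al. (2015) use this monotonicity to bound the number of augmentations when every arc cost is perturbed independently. Bernstein, Holm and Rotenberg (2019) bound the total length of shortest augmenting paths in unweighted graphs. Kumabe and Yoshida (2023) obtain stability by replacing the optimizer with a randomized approximation. We keep the exact weighted optimum and average over a single scalar.

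Two classical devices enter our proofs. The first is that a Jacobian determinant is a divergence. With one demand type, the matching value is concave in one variable and convex in the other, and a bound like ours follows from area estimates for monotone maps (see Alberti and Ambrosio, 1999). With several types, the value is not concave along the arrival sequence. Our contribution is an arc-by-arc identity that replaces concavity. The second device is to estimate a difference by sampling its derivative from a nonuniform density, as in path sampling (Gelman and Meng, 1998).

## 3 The Model

### 3.1 The Platform

**Matching.** We use the network flow model of BDL on a finite acyclic graph. Each supply type is a node with no incoming arcs, and each demand type is a node with no outgoing arcs. A *route* is a directed path from a supply node to a demand node. Arc $e$ has a capacity $k_e\in(0,\infty]$, a base value $v_e$ and a secondary value $\tilde v_e$. Given demand $d$, supply $s$ and a weight $\theta\in\mathbb R$, the platform obtains

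$$\Phi^\theta(d,s)=\max_x\sum_e(v_e+\theta\tilde v_e)x_e .$$

The flow $x$ satisfies $0\le x_e\le k_e$ and is conserved at intermediate nodes. It takes at most $s_j$ from supply node $j$ and delivers at most $d_i$ to demand node $i$. Bipartite matching is the case with no intermediate nodes. In examples, we *cap* a type at $m$ by passing its flow through a private arc with capacity $m$ and zero values.

**The secondary metric.** We measure the metric in units of the most that one match can contribute.

**Assumption 1.** The secondary values along each route sum to a number in $[0,1]$.

The function $\theta\mapsto\Phi^\theta(d,s)$ is convex and piecewise linear. Call a weight *regular* if this function is differentiable there for all integer $d$ and $s$. All but countably many weights are regular. At a regular weight, all optimal flows have the same secondary total

$$G^\theta(d,s)=\sum_e\tilde v_ex_e=\partial_\theta\Phi^\theta(d,s)\in[0,\|d\|_1].$$

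### 3.2 The Experimental Setting

Let $\tau\ge1$ be the market size, and let $\lambda$ be a positive probability vector over demand types. Treatment changes $\lambda$ to $\lambda+\beta$, where $|\beta_i|\le h\lambda_i$ and $h\le 1/2$. The entries of $\beta$ may have different signs.

Each matching cycle has a demand level $\gamma$, uniform on $[1,1+\omega]$ for some $\omega\in[0,1]$. The platform need not observe $\gamma$. The case $\omega=0$ is the setting of BDL. Given $\gamma$ and a treatment fraction $\rho$, the counts

$$D_i^{\rm treatment}\sim\text{Poisson}\big(\gamma\tau\rho(\lambda_i+\beta_i)\big),\qquad D_i^{\rm control}\sim\text{Poisson}\big(\gamma\tau(1-\rho)\lambda_i\big)$$

are independent, and $D=D^{\rm treatment}+D^{\rm control}$. Supply $S$ is an independent Poisson vector with arbitrary rates. Writing $\mathbb E_\rho$ for the expectation at fraction $\rho$, we define

$$\tilde\Psi^\theta(\rho)=\frac1\tau\,\mathbb E_\rho\big[G^\theta(D,S)\big],\qquad \tilde\Delta^\theta=\tilde\Psi^\theta(1)-\tilde\Psi^\theta(0).$$

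The platform wants to estimate the *secondary treatment effect* $\tilde\Delta^\theta$.

## 4 The Secondary Estimator and Its Limitations

Let $\mathbf 1_i$ denote the $i$-th unit vector.

**Definition 1 (BDL).** The secondary shadow price of type $i$ is $\tilde a_i^\theta=G^\theta(D,S)-G^\theta(D-\mathbf 1_i,S)$, taken to be zero if $D_i=0$. The secondary shadow price estimator is

$$\hat\Delta^\theta_{\rm SP}=\frac1\tau\sum_i\tilde a_i^\theta\left(\frac{D_i^{\rm treatment}}{\rho}-\frac{D_i^{\rm control}}{1-\rho}\right).$$

The standard estimator has the same form, but credits each request with the secondary value of its own match. In a symmetric A/A test, with matches assigned blindly to the two groups, its variance is at most $8/\tau$. The shadow price estimator can behave very differently.

**Proposition 1.** *Let $\beta=0$ and $\rho=1/2$. For every large $\tau$ there is a market with route values in $[0,1]$, in which the weight $0$ is regular and, for every $\omega$,*

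$$\operatorname{Var}\big[\hat\Delta^0_{\rm SP}\big]\ge(1-o(1))\,\frac{\tau}{16\log^2\tau}.$$

In this market, requests and drivers are ranked and matched in order. Each new top-ranked request moves all lower-ranked requests down by one driver, and the metric reacts to every move. Since the optimal matching is unique, no tie-breaking rule can help.

## 5 The Size of Secondary Shadow Prices

### 5.1 The Main Inequality

An *arrival sequence* is a list of demand vectors $0=d^0,d^1,\dots,d^N$, each obtained from the previous one by adding a request of any type. The secondary shadow price of the $n$-th request, at the time it arrives, is $G^\theta(d^n,s)-G^\theta(d^{n-1},s)$.

**Theorem 1.** *Under Assumption 1, for every supply vector $s$, every arrival sequence and every $\theta_1\in\mathbb R$,*

$$\int_{-\infty}^{\theta_1}\sum_{n=1}^N\Big(G^\theta(d^n,s)-G^\theta(d^{n-1},s)\Big)^2\,d\theta\;\le\;2\,\Phi^{\theta_1}(d^N,s).\tag{1}$$

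If route values at $\theta_1$ are at most one, the right-hand side is at most $2N$.

To see why averaging helps, note that a secondary shadow price is the slope in $\theta$ of an ordinary shadow price. The ordinary price is bounded, so it cannot keep a steep slope for long. Together with convexity, this bounds the integral of the $n$-th term by $O(n)$, and one term can indeed be that large.

Theorem 1 says that all $N$ terms together are of no larger order than the worst single term. Informally, a long chain can be triggered repeatedly only if the prices at its nodes keep moving. As requests arrive, these prices move in one direction only, so their total movement is limited.

### 5.2 Limits of the Inequality

**Proposition 2.**

*(a) Even for bipartite matching, the constant $2$ in (1) cannot be lowered. If the square is replaced by a higher power, no constant suffices.*

*(b) If a request may need two supply units at once, there are linear programs with match values and secondary values at most one for which the left-hand side of (1) is of order $N^2$.*

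Part (b) shows that Theorem 1 does not follow from convexity or linear programming duality alone.

## 6 Performance of the Estimator

We now evaluate the estimator on average over a range of weights.

**Assumption 2.** There is an interval $I$ of length $\delta>0$ such that, for each $\theta\in I$, every route has value at most $1$ under $v+\theta\tilde v$.

All results in this section use Assumptions 1 and 2. They involve the quantity

$$\kappa=\frac{1}{\delta\,(\omega+\tau^{-1/2})}.$$

The constants $C$ and $c$ below are positive and absolute. They do not depend on the network, the supply or the number of types.

### 6.1 A Single Matching Cycle

**Theorem 2.** *For every $\rho\in(0,1)$,*

$$\frac1\delta\int_I\mathbb E_\rho\Big[\frac1\tau\sum_iD_i(\tilde a_i^\theta)^2\Big]d\theta\le C\kappa,\tag{2}$$

$$\frac1\delta\int_I\mathbb E_\rho\big[(\hat\Delta^\theta_{\rm SP})^2\big]\,d\theta\le C\kappa\left(h^2+\frac1{\rho(1-\rho)\tau}\right).\tag{3}$$

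Ordinary shadow prices lie in $[0,1]$, so they satisfy the same bounds with $\kappa$ replaced by $1$. Thus $\kappa$ measures the cost of tracking a secondary metric. For fixed $\delta$ and $\omega>0$, this cost stays bounded as the market grows. By Markov's inequality, all but a fraction $\alpha$ of the weights in $I$ satisfy a given bound with $C/\alpha$ in place of $C$.

### 6.2 Removing the Bias

As in Theorem 6 of BDL, the estimator is unbiased for the derivative of $\tilde\Psi^\theta$ at $\rho$. For the primary metric, BDL recover the global effect by drawing $\rho$ uniformly. Under that choice, the last term of (3) has a divergent integral. We therefore sample extreme fractions more often and give them less weight.

**Definition 2.** Run $T$ independent cycles at the same weight $\theta$. Draw their treatment fractions $\rho_1,\dots,\rho_T$ independently from the density $1/(\pi\sqrt{\rho(1-\rho)})$. The *arcsine estimator* is

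$$\hat\Delta^\theta_{\rm arc}=\frac1T\sum_{t=1}^T\pi\sqrt{\rho_t(1-\rho_t)}\;\hat\Delta^\theta_{{\rm SP},t}.$$

The fractions can be used in increasing order, so the design can be run as a gradual rollout.

**Theorem 3.** *The arcsine estimator is unbiased for $\tilde\Delta^\theta$ at every regular weight, and*

$$\frac1\delta\int_I\mathbb E\big[(\hat\Delta^\theta_{\rm arc}-\tilde\Delta^\theta)^2\big]\,d\theta\le\frac{C\kappa}{T}\left(h^2+\frac1\tau\right).$$

### 6.3 Beyond Shadow Prices

A different method might hope to avoid the factor $\kappa$. We rule this out, even for a platform that knows the network, the control rates and the demand levels, and that chooses its treatment fractions adaptively.

**Theorem 4.** *Let $\tau$ exceed an absolute constant, let $T\ge1$, and let $\omega+\tau^{-1/2}\le\delta\le1/2$. There are a market with $I=[0,\delta]$ and two treatments with $h\le\tau^{-1/2}$ that have the following property. At almost every weight in $I$, for every choice of treatment fractions and every estimator of $\tilde\Delta^\theta$, the mean squared errors under the two treatments sum to at least*

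$$\frac{c\,\kappa}{T\tau}.$$

*In the same market, with $\beta=0$, the left-hand side of (2) is at least $c\kappa$.*

In this parameter range, the minimax weight-averaged risk over treatments with $h\le\tau^{-1/2}$ is therefore of order $\kappa/(T\tau)$, and the arcsine estimator attains it. For fixed $\delta$, the optimal root mean squared error is of order $T^{-1/2}\tau^{-1/4}$ at a constant demand level. It improves to $T^{-1/2}\tau^{-1/2}$ when the level varies over a fixed range.

## 7 Takeaways

Shadow prices can be used for secondary metrics, but the guarantee holds for most objectives rather than for each one. A platform that gives a metric no weight may be at an exceptional point. It can protect itself by drawing a weight from $[0,\delta]$ once and keeping it, which costs at most $\delta$ per request in base value. The effect it then measures is the effect under that objective. Variation in demand across cycles also helps, because it keeps the market from staying at a level where long chains are active.

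We leave open whether Theorem 1 extends to networks with directed cycles, and whether the $h^2$ term in Theorem 3 can be improved for larger treatments.

## Appendix A. The main inequality: proofs

### A.1 Proof of Theorem 1

Fix $s$, the arrival sequence and $\theta_0<\theta_1$. By monotone convergence, it suffices to bound the integral over $[\theta_0,\theta_1]$. We smooth the dual problem with a parameter $\varepsilon\in(0,1]$, prove an exact identity, and let $\varepsilon\to0$. In this proof only, $O(\cdot)$ may depend on the instance and the interval, but not on $\varepsilon$.

**Step 1: preparing the network.** Discard all arcs and non-demand nodes that lie on no route. Replace each capacity by $\min(k_e,N)$, which changes nothing because the graph is acyclic. For a function $f$ on nodes and an arc $e=(u,w)$, write $\nabla_ef=f_w-f_u$ and $\bar f_e=(f_u+f_w)/2$. We usually omit the index $e$, and unlabelled sums run over arcs. The product rule

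$$\nabla(fg)=\bar f\,\nabla g+\bar g\,\nabla f$$

holds exactly.

For a non-demand node $u$, let $\chi_u$ be the least secondary total of a path from a supply node to $u$. Put $\chi=0$ on demand nodes, and replace $\tilde v$ by $\tilde v-\nabla\chi$. Route totals are unchanged, and now $0\le\tilde v\le1$ on every arc. Next let $\phi_u$ be the greatest new secondary total of a path from a supply node to $u$, except that $\phi=1$ on demand nodes.

Add two *roots* $o$ and $r$, with $\phi_o=\phi_r=0$. Join $o$ to each supply node $j$ by an arc of capacity $s_j$. Join $r$ to each demand node by an arc of capacity $2N$, which carries unserved demand. The new arcs have $v=\tilde v=0$. On the enlarged network,

$$0\le\phi\le1,\qquad 0\le\tilde v\le\nabla\phi.\tag{4}$$

The matching problem now requires net inflow $d_u$ at each non-root node $u$, where $d_u=0$ off the demand nodes.

For $t\in[0,N]$, let $d(t)$ interpolate the arrival sequence linearly. For $t>N$, keep $d(t)=d^N$ and charge a toll $t-N$ on each unit leaving $o$. Stop at a time $t^*>N$ when the toll exceeds every route value at $\theta_1$. Let $F_0(t,\theta)$ be the optimal value, so that $F_0(n,\theta)=\Phi^\theta(d^n,s)$ for $n\le N$. By duality,

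$$F_0(t,\theta)=\min_p\Big\{d(t)\cdot p+\sum k\,z^+\Big\},\qquad z=v+\theta\tilde v-\nabla p,\tag{5}$$

where the root prices are fixed at $p_r=0$ and $p_o=-(t-N)^+$.

**Step 2: smoothing.** In (5), replace $k_ez^+$ by

$$\psi_e(z)=k_e\,\varepsilon\log(1+\exp(z/\varepsilon))+\varepsilon z^2/2,$$

and call the minimum $F_\varepsilon(t,\theta)$. Every node is connected to a root, so the objective is strongly convex. Its minimizer $p$ is therefore a smooth function of the demand, the toll and $\theta$. It is continuous in $t$, and smooth between the breakpoints $0,1,\dots,N$. Define

$$x=\psi'(z),\qquad W=\psi''(z)>0,\qquad q=\partial_\theta p,\qquad y=-\partial_tp.$$

Then $\partial_tx=W\nabla y$ and $\partial_\theta x=W(\tilde v-\nabla q)$. At the roots, $q=0$ and $y\ge0$. For every $f$ that vanishes at the roots, the first-order condition and its derivatives give

$$\sum x\,\nabla f=d\cdot f,\tag{6}$$

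$$\sum(\partial_tx)\,\nabla f=\dot d\cdot f,\tag{7}$$

$$\sum(\partial_\theta x)\,\nabla f=0,\tag{8}$$

where $\dot d\ge0$ is the time derivative of $d$. We record four facts.

*(i) Uniformly in $t$ and $\theta$, we have $p=O(1)$, $F_\varepsilon=F_0+O(\varepsilon)$ and $-O(\varepsilon)\le x\le k+O(\varepsilon)$.*

Problem (5) has a basic minimizer $p^*$, for which $z$ vanishes on a spanning forest attached to the roots. Hence $p^*=O(1)$. Since $0\le\psi(z)-kz^+-\varepsilon z^2/2\le k\varepsilon\log2$, comparison with $p^*$ gives

$$F_0+\frac\varepsilon2\sum z^2\le F_\varepsilon\le F_0+O(\varepsilon).$$

Thus $z=O(1)$, and the claims follow.

*(ii) We have $y\ge0$, and hence $\int_0^{t^*}y\,dt=O(1)$.*

Apply (7) with $f=\max(-y,0)$. This gives

$$0\le\dot d\cdot f=\sum W\,\nabla y\,\nabla f\le-\sum W(\nabla f)^2,$$

so $f=0$. The integral bound follows from $p=O(1)$.

*(iii) We have $q=O(1)$.*

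Suppose two consecutive values in the sorted list of the $q_u$ differ by more than $1$. Let $f$ be the indicator of the nodes above this gap, shifted by a constant so that it vanishes at the roots. Some arc crosses the gap. On each such arc, $\nabla f$ has the sign of $\nabla q$, and $|\nabla q|>1\ge\tilde v$. The sum in (8) is then negative, a contradiction. So $|q|$ is at most the number of nodes.

*(iv) At $t=0$ and $t=t^*$, we have $x\to0$ on the original arcs as $\varepsilon\to0$.*

By (6) and (i), every limit point of $x$ is a feasible flow. The value of $x$, net of tolls, equals $d\cdot p+\sum zx$. Since $z\psi'(z)\ge\psi(z)-\psi(0)$, this value is at least $F_\varepsilon-O(\varepsilon)$. Every limit point is therefore optimal. At these two times, an optimal flow uses no original arc.

**Step 3: the identity.** Apply (7) with $f=q^2/2$. Using $(\partial_tx)(\tilde v-\nabla q)=(\partial_\theta x)\nabla y$, we get

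$$\tfrac12\,\dot d\cdot q^2=\sum(\partial_tx)\,\bar q\,\nabla q=\sum\tilde v\,\bar q\,\partial_tx-\sum(\partial_\theta x)\,\bar q\,\nabla y.$$

Now apply (8) with $f=qy$ to rewrite the last term:

$$-\sum(\partial_\theta x)\,\bar q\,\nabla y=\sum(\partial_\theta x)\,\bar y\,\nabla q=\sum\tilde v\,\bar y\,\partial_\theta x-\sum\bar y\,W(\tilde v-\nabla q)^2.$$

Set $A=\sum\tilde v\,x\,\bar q$ and $B=\sum\tilde v\,x\,\bar y$. Because $\partial_tq+\partial_\theta y=0$, the two displays combine into

$$\tfrac12\,\dot d\cdot q^2+\sum\bar y\,W(\tilde v-\nabla q)^2=\partial_tA+\partial_\theta B.\tag{9}$$

By (ii), the second term on the left is nonnegative. We drop it and integrate over $[0,t^*]\times[\theta_0,\theta_1]$.

The function $A$ is continuous in $t$, so it contributes only at $t=0$ and $t=t^*$. These contributions tend to zero by (i), (iii), (iv) and dominated convergence. By (i) and (ii), we also have $\int_0^{t^*}B(t,\theta_0)\,dt\ge-O(\varepsilon)$. Therefore

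$$\frac12\int_{\theta_0}^{\theta_1}\!\!\int_0^N\dot d\cdot q^2\,dt\,d\theta\le\int_0^{t^*}B(t,\theta_1)\,dt+o(1).\tag{10}$$

**Step 4: the remaining boundary term.** Fix $\theta=\theta_1$. By (4), (i) and (ii),

$$\int_0^{t^*}B\,dt\le\int_0^{t^*}\sum x\,\bar y\,\nabla\phi\;dt+O(\varepsilon).$$

Apply (6) with $f=\phi y$. Since $\phi=1$ on demand nodes and $x\nabla y=\partial_t\psi(z)$,

$$\sum x\,\bar y\,\nabla\phi=d\cdot y-\sum\bar\phi\,x\,\nabla y=\dot d\cdot p-\partial_tK,\qquad K:=d\cdot p+\sum\bar\phi\,\psi(z).$$

By the envelope theorem, $\dot d\cdot p=\partial_tF_\varepsilon$ for $t<N$. For $t>N$ we have $\dot d=0$. The integral of the last display is thus

$$F_\varepsilon(N,\theta_1)-F_\varepsilon(0,\theta_1)+K(0)-K(t^*).$$

We have $K(0)\le F_\varepsilon(0,\theta_1)$, because $\psi\ge0$ and $\bar\phi\le1$. We also have $K(t^*)\ge0$. Indeed, the arc from $r$ to demand node $i$ has $\bar\phi=1/2$ and $z=-p_i$, so it contributes at least $N(-p_i)^+\ge-d_ip_i$. We conclude that

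$$\int_0^{t^*}B(t,\theta_1)\,dt\le\Phi^{\theta_1}(d^N,s)+O(\varepsilon).\tag{11}$$

**Step 5: removing the smoothing.** Suppose the $n$-th request has type $i$. The envelope theorem and the Cauchy–Schwarz inequality give

$$\big(\partial_\theta F_\varepsilon(n,\theta)-\partial_\theta F_\varepsilon(n-1,\theta)\big)^2=\Big(\int_{n-1}^nq_i\,dt\Big)^2\le\int_{n-1}^n\dot d\cdot q^2\,dt.$$

The functions $F_\varepsilon(n,\cdot)$ are convex and converge pointwise to $\theta\mapsto\Phi^\theta(d^n,s)$. Their derivatives therefore converge to $G^\theta(d^n,s)$ for almost every $\theta$. Summing over $n$ and applying Fatou's lemma with (10) and (11) proves (1). ∎

### A.2 Proof of Proposition 2

Take supply units $0,\dots,L$, and let requests $1,\dots,L$ arrive first. Request $i$ can use unit $i-1$, with $(v,\tilde v)=(1,0)$, or unit $i$, with $(v,\tilde v)=(1,1)$. All later requests have base value $1$ and secondary value $0$. We take $\theta_1=0$ and consider $\theta\in(-1/L,0)$. After the first $L$ arrivals, $G^\theta=0$.

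Let $\xi_i$ be the amount of request $i$ matched to unit $i$. If an amount $\xi_0$ of unit $0$ is used elsewhere, at most $L-\xi_0+\min_{i\ge0}\xi_i$ of the first $L$ requests can be served. A new request that needs unit $0$ therefore adds at most

$$\min_{i\ge0}\xi_i+\theta\sum_{i\ge1}\xi_i$$

to the value. This expression is maximized only when all $\xi_i=1$, which is feasible. Such a request thus raises $G^\theta$ to $L$.

(a) Add a request that can use only unit $0$, and then one that can use only unit $L$. After the second, the value $L+1$ is attainable, which forces $G^\theta=0$. The two increments are $L$ and $-L$. With exponent $\alpha$, the left-hand side of (1) is at least $2L^{\alpha-1}$, while $\Phi^0=L+1$. Letting $L\to\infty$ proves both claims.

(b) Instead, add $L$ pairs of requests, and provide a private supply unit for each pair. The first request of a pair needs both unit $0$ and the private unit. The second needs only the private unit. After $j$ complete pairs, the optimal value is $L+j$ and $G^\theta=0$. Completed pairs never contribute more than $j$, so the argument above shows that the next request again raises $G^\theta$ to $L$. There are thus $2L$ increments of size $L$. The integral is at least $2L^2$, with $N=3L$. ∎

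## Appendix B. Performance of the estimators: proofs

### B.1 Proof of Proposition 1

Let $L=\lfloor\tau/(4\log\tau)\rfloor$. Demand type $0$ has $\lambda_0=1/2$. Demand types $1,\dots,L$ have $\lambda_i=1/(2L)$ and are capped at $1$. Supply types $1,\dots,\lceil3\tau\rceil$ have mean count $2\log\tau$ and are also capped at $1$. Matching $i$ with $j$ has base value $1/((i+1)j)$. Its secondary value is $1$ if $i\ge1$ and $j-i$ is even, and $0$ otherwise.

Summation by parts writes the base value as a positive combination of the partial sums $\sum_{i'\le i,\,j'\le j}x_{i'j'}$. Matching in index order maximizes all of these at once. It is therefore the unique optimum for every demand and supply, so the weight $0$ is regular.

With probability $1-o(1)$, every capped type is present and $\tau/4\le D_0\le2\tau$. Each type $i\ge1$ is then matched to supply type $D_0+i$. Hence $G^0$ equals $L$ when $D_0$ is even and $0$ when it is odd, so $|\tilde a_0^0|=L$.

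Given $D$ and $S$, treatment labels are independent fair coin flips. On the event above, the conditional variance of the estimator is $4\tau^{-2}\sum_iD_i(\tilde a_i^0)^2\ge L^2/\tau$. The law of total variance completes the proof. ∎

### B.2 Proof of Theorem 2

Write $N=\|D\|_1$ and $R^\theta=\sum_iD_i(\tilde a_i^\theta)^2$.

**Step 1: conditioning on the number of requests.** Draw an infinite arrival sequence with independent types, whose distribution is proportional to $\lambda+\rho\beta$. Let

$$c_n=\int_I\mathbb E\big[(G^\theta(d^n,S)-G^\theta(d^{n-1},S))^2\big]\,d\theta.$$

Theorem 1 and Assumption 2 give $c_1+\dots+c_n\le2n$ for every $n$. Given $N=n$, the vector $D$ is distributed as $d^n$. Each request is equally likely to have arrived last, so for $j=1,2$,

$$\int_I\mathbb E_\rho[N^{j-1}R^\theta]\,d\theta=\sum_n\mathbb P(N=n)\,n^jc_n.\tag{12}$$

**Step 2: bounding the mass function.** Given $\gamma$, the count $N$ is Poisson with mean $\gamma\mu$, where $\mu=\tau\|\lambda+\rho\beta\|_1\in[\tau/2,3\tau/2]$. Let $P=\max_n\mathbb P(N=n)$. Stirling's formula gives $P\le C/\sqrt\tau$. If $\omega>0$, the identity $\int_0^\infty e^{-u}u^n/n!\,du=1$ also gives $P\le1/(\omega\mu)$. Hence $1+\tau P\le C\delta\kappa$.

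The terms of (12) with $n\le6\tau$ sum to at most $2P(6\tau)^{j+1}$. Since $c_n\le2n$, the remaining terms sum to at most $2\,\mathbb E[N^{j+1};N>6\tau]$. By a Chernoff bound this is at most an absolute constant, because $N$ is stochastically dominated by a Poisson variable of mean $3\tau$. Therefore

$$\frac1\delta\int_I\mathbb E_\rho[N^{j-1}R^\theta]\,d\theta\le C\kappa\tau^j.\tag{13}$$

The case $j=1$ is (2).

**Step 3: the treatment labels.** Given $D$ and $S$, each request independently receives the multiplier $1/\rho$ or $-1/(1-\rho)$. For type $i$, this multiplier has mean

$$b_i=\frac{\beta_i}{\lambda_i+\rho\beta_i},\qquad |b_i|\le2h,$$

and second moment

$$\frac{\lambda_i+(1-\rho)\beta_i}{\rho(1-\rho)(\lambda_i+\rho\beta_i)}\le\frac3{\rho(1-\rho)}.$$

The prices do not depend on the labels. Bounding the squared conditional mean by Cauchy–Schwarz, we obtain

$$\mathbb E_\rho\big[(\hat\Delta_{\rm SP}^\theta)^2\mid D,S\big]\le\frac1{\tau^2}\left(4h^2N+\frac3{\rho(1-\rho)}\right)R^\theta.$$

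Now (3) follows from (13). ∎

### B.3 Proof of Theorem 3

We first repeat the calculation in Theorem 6 of BDL. If $X$ is Poisson with mean $\mu$ and $f$ grows at most polynomially, then

$$\partial_\mu\mathbb E[f(X)]=\mathbb E[f(X+1)-f(X)],\qquad \mathbb E[Xf(X)]=\mu\,\mathbb E[f(X+1)].$$

The conditional mean of the estimator given $D$ and $S$ is $\tau^{-1}\sum_ib_iD_i\tilde a_i^\theta$. Applying the two identities conditionally on $\gamma$ gives

$$\mathbb E_\rho[\hat\Delta^\theta_{\rm SP}]=\sum_i\beta_i\,\mathbb E_\rho\big[\gamma\,(G^\theta(D+\mathbf 1_i,S)-G^\theta(D,S))\big]=(\tilde\Psi^\theta)'(\rho).\tag{14}$$

Each summand in Definition 2 therefore has mean $\int_0^1(\tilde\Psi^\theta)'(\rho)\,d\rho=\tilde\Delta^\theta$. Multiplying (3) by $\pi^2\rho(1-\rho)$ shows that its second moment, averaged over $I$, is at most $C\kappa(h^2+1/\tau)$. The $T$ summands are independent, which gives the result. ∎

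### B.4 Proof of Theorem 4

**Step 1: the market.** Let $L=\lceil\sqrt\kappa\,\rceil$. The hypotheses give $\delta L\ge1$. For each $k=0,\dots,\lceil\delta L\rceil$, create a separate chain with demand types $1,\dots,2L$ and supply types $0,\dots,2L$. In chain $k$, demand type $i$ has two options:

- supply type $i-1$, with $(v,\tilde v)=(1/2,\,0)$;
- supply type $i$, with $(v,\tilde v)=(1/2-k/L,\,1)$.

Let $M$ be the total number of demand types in the chains, so that $M\le6\delta L^2\le24\delta\kappa$. Give each of them rate $1/(2M)$. Cap every demand and supply type in the chains at $m=\lfloor\tau/(4M)\rfloor$. For large $\tau$,

$$m\ge(\omega\tau+\sqrt\tau)/100.\tag{15}$$

One further demand type, labelled $0$, has $\lambda_0=1/2$. It can use the middle supply type $L$ of any chain, or a private supply type capped at $n_0=\lfloor\tau/2\rfloor$. All of its matches have $(v,\tilde v)=(1/2,0)$. Each supply type has mean count twice its cap.

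Assumptions 1 and 2 hold with $I=[0,\delta]$. The two treatments are $\beta=0$ and $\beta=(T\tau)^{-1/2}\lambda_0\mathbf 1_0$. By a Chernoff bound, every capped type reaches its cap, except with probability at most $C\sqrt\tau e^{-c\sqrt\tau}$.

**Step 2: the shadow price of type 0.** Suppose all caps are reached. Consider chain $k$ on its own, and put $\sigma=\theta-k/L$.

If $\sigma\ge0$, it is optimal to match each type $i$ to supply $i$. The supply prices $\min(j\sigma,1/2)$, for $j=0,\dots,2L$, certify this by complementary slackness. If $\sigma<0$, it is optimal to match each type $i$ to supply $i-1$, and the prices $\min((2L-j)|\sigma|,1/2)$ are a certificate.

By weak duality, withdrawing middle supply costs the chain at least $\min(L|\sigma|,1/2)$ per unit. Shifting matches along half of the chain frees up to $m$ units, at a cost of $L|\sigma|$ each. Type $0$ can therefore gain only from the chain whose $k/L$ is nearest to $\theta$. Calling this point $\theta^*$, we obtain

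$$\Phi^\theta=\Phi^\theta\big|_{D_0=0}+\tfrac12\min(D_0,n_0)+\big(\tfrac12-L|\theta-\theta^*|\big)\min\big((D_0-n_0)^+,m\big).$$

Differentiating in $\theta$ gives, for almost every $\theta\in I$,

$$G^\theta(D+\mathbf 1_0,S)-G^\theta(D,S)=-L\,\operatorname{sign}(\theta-\theta^*)\,\mathbb I\{n_0\le D_0<n_0+m\}.\tag{16}$$

If some cap is not reached, the left-hand side is still at most $Mm\le\tau$ in absolute value.

**Step 3: the size of the effect.** Fix either treatment and any $\rho\in[0,1]$. With probability at least $1/400$, we have $\gamma\le1+\omega/400$. The conditional mean of $D_0$ then lies between $n_0$ and $n_0+\omega\tau/800+\sqrt\tau+1$.

By (15), the range $n_0\le D_0<n_0+m$ contains at least $\lfloor\sqrt\tau/100\rfloor$ integers within $3\sqrt\tau$ of this mean. By Stirling's formula, each has probability at least $c/\sqrt\tau$. The indicator in (16) therefore has expectation at least $c$.

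The sign in (16) depends only on $\theta$. Integrating (14) over $\rho$ thus shows that, under the second treatment,

$$|\tilde\Delta^\theta|\ge\frac{cL}{\sqrt{T\tau}}.$$

Under the first treatment, $\tilde\Delta^\theta=0$. For that treatment, the second Poisson identity also gives

$$\mathbb E_\rho\big[D_0(\tilde a_0^\theta)^2\big]=\frac\tau2\,\mathbb E_\rho\big[\gamma\,(G^\theta(D+\mathbf 1_0,S)-G^\theta(D,S))^2\big]\ge c\tau L^2,$$

which proves the last claim of the theorem.

**Step 4: the treatments are hard to distinguish.** Let $P_0$ and $P_1$ be the laws of all observations under the two treatments, including the demand levels. Given the past, $\gamma$ and $\rho$, these laws differ only in the treated count of type $0$. That count is Poisson with some mean $\mu\le\tau$ under $P_0$, and with mean $\mu(1+(T\tau)^{-1/2})$ under $P_1$.

Each cycle therefore contributes at most $\mu/(T\tau)\le1/T$ to the Kullback–Leibler divergence, so $\mathrm{KL}(P_1\|P_0)\le1$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that

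$$\int\min(dP_0,dP_1)\ge\tfrac12\exp\big(-\mathrm{KL}(P_1\|P_0)\big).$$

Let $\tilde\Delta^\theta$ be the effect of the second treatment. Any estimate $Z$ satisfies $Z^2+(Z-\tilde\Delta^\theta)^2\ge(\tilde\Delta^\theta)^2/2$. The two mean squared errors thus sum to at least $(\tilde\Delta^\theta)^2/(4e)\ge c\kappa/(T\tau)$. ∎
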